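# A Sharp BAR Theorem: The Quadratic Inference Budget of LLM Services with Authenticity and Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The BAR Theorem of Zhou et al. (2025) assumes separate costs for reasoning and retrieval, and adds them to obtain a linear lower bound on the inference budget. We remove these assumptions and determine the worst-case budget of $n$-hop retrieval tasks, including the leading constant. Either authenticity or reasoning alone needs only linear memory traffic. Together they need $(1\pm\varepsilon)\beta n^2/2$ bits beyond the fixed cost of $n$ steps, where $\beta$ is the passage length. The bound allows arbitrary context compression, repeated and parallel retrieval, and weights trained on the corpus.

## 1 Introduction

A large language model (LLM) service alternates between decoding and retrieval. Its response should have **authenticity**, meaning that the facts it cites are real, and sound **reasoning**, meaning that each step follows from earlier ones. It must also meet a latency **budget**. On memory-bound hardware, much of that budget goes to reading the context.

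Zhou et al. (2025) show that the three requirements conflict on long inputs. They take as premises that reasoning needs $c_1n$ tokens and that authenticity needs $k$ retrieval calls. If a token costs time $\tau$ and traffic $\mu$, a call costs time $\rho$ and traffic $\beta$, and the bandwidth is $B_{\max}$, then latency is at least

$$\max\Big\{c_1\tau n+k\rho,\ \frac{c_1\mu n+k\beta}{B_{\max}}\Big\}.\tag{1}$$

This bound is at most twice the larger of the two separate costs. It therefore does not show that the combination is much harder than either property alone.

### 1.1 Known Bounds on LLM App Design Trade-offs

- **Reasoning vs. Budget:** Linear chain-of-thought lower bounds hold for hard-attention transformers (Amiri et al., 2025) and for bounded attention prefix oracles (Tomlinson et al., 2026). Haris and Onak (2025) prove streaming lower bounds for KV-cache compression. These results do not treat a service that discards passages and retrieves them again.

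- **Budget vs. Authenticity:** Houliston et al. (2025) bound the number of facts that weights can store and show that tool calls remove this limit. Their bound concerns model size rather than memory traffic.

- **Both vs. Budget:** The closest results come from cryptography, where total context length is called *cumulative memory* (Alwen and Serbinenko, 2015). With $n$ oracle calls, keeping every answer costs about $\beta n^2/2$. Alwen, Blocki and Pietrzak (2018) match this constant in the pebbling game with graphs of logarithmic in-degree. Their queries contain $\Theta(\log n)$ earlier answers, which corresponds to a corpus of superpolynomial size. Fixed graphs of constant in-degree reach only $o(\beta n^2)$ (Alwen and Blocki, 2016). Scrypt has short queries and needs $\Omega(\beta n^2)$ (Alwen, Chen, Pietrzak, Reyzin and Tessaro, 2017), but loses a constant factor. Pietrzak (2019) and Blocki and Holman (2025) prove penalties for storing too little. All these constructions have nearly linear traffic if memory can be read selectively.

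### 1.2 Research Question

How much can authenticity and reasoning cost together when each is cheap alone? We show that keeping and rereading every passage can be optimal up to a factor $1-\varepsilon$, even with short queries and a corpus of polynomial size. For services that read their whole context, the hard task is explicit. A second, non-explicit task gives the same bound for services that read any bits they choose.

## 2 Methodology

### 2.1 Preliminaries

Sizes are in bits, logarithms are binary, and $n$ is sufficiently large in terms of the fixed tolerances. The following definitions replace the premises of Zhou et al.

**Definition A1 (Reasoning and authenticity on a chain task).** Let $U$ be the set of *keys*, which are bit strings of a fixed length, added by XOR. Let $Z\subseteq\{0,1\}^\beta$ be the set of *passages*. A *corpus* is a map $D:[n]\times U\to Z$, with $N=n|U|$ entries. A *chain task* is given by public rules $G_i:Z^i\to U$ for $1\le i<n$. A prompt is $x\in U^n$, and a response is a list of citations $(u_j,z_j)_{j\le n}$.

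A response is *authentic* if $z_j=D(j,u_j)$ for all $j$. It is *valid* if

$$u_1=x_1,\qquad u_{i+1}=x_{i+1}+G_i(z_1,\dots,z_i).\tag{2}$$

Exactly one response, the *true chain*, is both. For a fixed corpus, $\mathcal L_{\rm auth}$ and $\mathcal L_{\rm reason}$ are the probabilities that the response is not authentic and not valid, respectively. The probabilities are over a uniform prompt and the service's coins.

The KL condition of Zhou et al. implies ours. If $q$ is supported on authentic responses and $D_{\rm KL}(q\Vert p)\le\varepsilon_h$, then $p$ gives those responses mass at least $e^{-\varepsilon_h}\ge1-\varepsilon_h$.

**Definition A2 (A service is a black box with a context).** Step $t$ of a *dense* service is an arbitrary function of its context $\sigma_t$, the number $t$, the prompt, the coins, and weights $\theta\in\{0,1\}^P$. The context is a bit string, initially empty. A step may append to a write-only response. It then either halts or chooses a string to keep and a possibly empty list of distinct calls $(j,u)$. The next context is the kept string followed by the passages $D(j,u)$.

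A *sparse* service instead has a persistent memory, initially zero. Each step reads bits of it adaptively. Using those bits and the same free inputs, it overwrites any bits it likes and chooses its calls, together with disjoint addresses for the returned passages.

In both cases the step function is fixed before the corpus, while $\theta$ may depend arbitrarily on the corpus.

**Definition A3 (Steps, calls and context reads add to the budget).** With $\mu\ge\beta$, the traffic and latency of a run are

$$M=\mu\cdot\#\text{steps}+\beta\cdot\#\text{calls}+\#\text{bits read},$$

$$\mathcal L_{\rm lat}=\max\{\tau\cdot\#\text{steps}+\rho\cdot\#\text{steps with calls},\ M/B_{\max}\}.$$

A dense step reads all of $\sigma_t$. A service meets budget $T$ on a corpus if every run has $\mathcal L_{\rm lat}\le T$.

**The polynomial task.** Fix $0<\varepsilon\le1/4$ and put

$$d=\lceil25/\varepsilon\rceil,\qquad \ell=11d,\qquad \Delta=n/d.$$

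Choose an integer $b\ge5d\log n$. Let $K=\mathbb F_{2^b}$, let $g$ generate $K^*$, and put $w=\ell b$. A passage is $z_j=(r_j,y_j)\in K^*\times K^\ell$, so $\beta=w+b$. Keys lie in $U=(K^\ell)^d$. The rule is

$$p_i(\xi)=\sum_{h=1}^i y_h\xi^{h-1},\qquad G_i(z_1,\dots,z_i)=\big(p_i(g^ar_i)\big)_{0\le a<d}.$$

Thus the newest passage selects $d$ weighted sums of the values retrieved so far.

Call a task *spread* if $|Z|\ge n^{10}$ and, for any fixed $z_1,\dots,z_{i-1}$, no value of $G_i$ has probability above $n^{-10}$ over a uniform $z_i$. The polynomial task is spread, since $p_i(r_i)$ is uniform in $K^\ell$.

**Truncation and planting.** In Section 2.2, every service is stopped at step $n^3$, or as soon as it attempts more than $n^3$ calls in one step. It therefore makes at most $n^6$ calls.

Fix a background corpus $D^{(0)}$, a prompt, weights and coins. Draw $z_1,\dots,z_n$ independently and uniformly, and define the keys by (2). Let $D^{(i)}$ be $D^{(0)}$ with entry $(j,u_j)$ replaced by $z_j$ for every $j\le i$. The *planted run* is the run on $D^{(n)}$. Lemmas 2–6 hold for every choice of the fixed data.

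The call $(j,u_j)$ is *true*. Let $t_j$ be the first step that issues it, or $\infty$ if none does. A run is *ordered* if $t_1<\dots<t_n<\infty$. *Hop $i$* consists of steps $t_i+1,\dots,t_{i+1}$.

### 2.2 Formalism

#### 2.2.1 Lemma 1 (Weights do not replace retrieval)

*Let $\mathcal E$ be a property of a run and its true chain. Suppose that, for all fixed data, the planted run has $\mathcal E$ with probability at most $n^{-2}$. If $1\le P\le N/n^9$, then for all but a $6/n$ fraction of corpora, every $\theta$ satisfies $\Pr_{x,\rm coins}[\mathcal E]\le1/n$.*

*Proof.* We use the multi-instance method (Akshima et al., 2020; Chung et al., 2020). Fix $\theta$, draw a uniform corpus $D$, and run $P$ trials with independent prompts and coins. Each trial reveals its calls and its true chain, at most $2n^6$ entries in all. Given the earlier trials, $D$ is fixed on a set $W$ of at most $2Pn^6$ entries and is uniform elsewhere.

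Planting a chain in a uniform background gives a uniform corpus. So the next trial can be sampled by planting and then overwriting $W$ with its fixed values. These two operations commute unless the planted chain meets $W$. Each key is uniform, so this has probability at most $|W|/|U|\le2n^{-2}$. Performing the operations in the other order gives a planted run. Hence the trial has $\mathcal E$ with conditional probability at most $3n^{-2}$.

Writing $\pi_\theta(D)=\Pr_{x,\rm coins}[\mathcal E]$, we obtain $\mathbb E_D[\pi_\theta(D)^P]\le(3/n^2)^P$. By Markov's inequality and a union bound over $\theta$,

$$\Pr_D\big[\max_\theta\pi_\theta(D)>1/n\big]\le(6/n)^P\le6/n.\qquad\square$$

#### 2.2.2 Lemma 2 (Retrieval is sequential)

*For a spread task, the probability that the planted run cites $z_n$ as its last passage without being ordered is at most $n^{-3}$.*

*Proof.* Call a true call $(j,u_j)$ with $j\ge2$ *premature* if no earlier step issued $(j-1,u_{j-1})$. Consider the first step with a premature call, and let $j$ be that call's index. The true calls of earlier steps have indices forming an initial segment of $[j-2]$. So $(j,u_j)$ is also issued in the run on $D^{(j-2)}$, which is independent of $z_{j-1}$. For each $j$, this has probability at most $n^6\cdot n^{-10}$.

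An unordered run with no premature call has $t_n=\infty$. It then equals the run on $D^{(n-1)}$, which guesses $z_n$ with probability at most $n^{-10}$. The total is at most $(n-1)n^{-4}+n^{-10}\le n^{-3}$. $\square$

#### 2.2.3 Lemma 3 (Keys issued in few rounds carry much information)

Lemmas 3–5 concern dense services on the polynomial task. Fix $i<n$. For a scalar polynomial $f=\sum_{h\le i}f_h\xi^{h-1}$, write $f_{<j}=\sum_{h<j}f_h\xi^{h-1}$.

Given a list of distinct indices in $[i]$, start with the $i$-dimensional space $V$ of all such polynomials. Process each index $j$ in turn:

1. Restrict $V$ by the equations $f_{<j}(g^ar_{j-1})=0$ for $0\le a<d$. There are none if $j=1$. The drop in dimension is the *gain* of $j$.
2. Restrict $V$ by $f_j=0$. If the dimension drops, $j$ is *paid*.

These operations describe what is learned from the key $u_j$ and then from the value $y_j$. Let $e_j=\dim\{f_{<j}:f\in V\}$ just before $j$ is processed. The gain is at most $\min(d,e_j)$. Call $j$ *degenerate* if it is smaller.

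A *schedule* is a sequence of disjoint subsets of $[i]$, called rounds. We list its indices round by round, **in decreasing order within each round**.

*With probability at least $1-n^{-n}$ over $r_1,\dots,r_{i-1}$, every schedule with at most $R$ rounds and total gain $\gamma$ has:*

*(i) at most $\gamma/d+R+\Delta$ paid indices;*

*(ii) at most $\gamma+\Delta$ indices greater than $2\gamma+R+\Delta+1$.*

*Proof.* We first bound degeneracy using the folded Wronskian (Guruswami and Kopparty, 2016). Fix a list. When $j$ is reached, $r_{j-1}$ has not yet been used. If $k=\min(d,e_j)$ is zero, then $j$ is not degenerate. Otherwise choose nonzero $\phi_1,\dots,\phi_k\in\{f_{<j}:f\in V\}$ with distinct degrees $\delta_1,\dots,\delta_k<n$, and consider

$$\det\big(\phi_s(g^a\xi)\big)_{0\le a<k,\ 1\le s\le k}.$$

Its coefficient at $\xi^{\sum_s\delta_s}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $g^{\delta_s}$. It is therefore a nonzero polynomial of degree less than $dn$. The index $j$ is degenerate only if $r_{j-1}$ is a root, which has conditional probability at most $dn/(2^b-1)\le n^{-3d}$.

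Every list extends to a permutation. So some list has more than $\Delta$ degenerate indices with probability at most $n!\,2^n n^{-3d\Delta}\le n^{-n}$. Assume that none does.

(i) At most $\gamma/d$ indices have gain $d$. A nondegenerate index $j$ with smaller gain has gain $e_j$, so afterwards $f_{<j}=0$ throughout $V$. The remaining indices of its round are smaller than $j$ and are therefore unpaid. Each round thus has at most one paid index of this kind. Adding the degenerate indices proves (i).

(ii) By (i), the codimension of $V$ never exceeds $2\gamma+R+\Delta$. Any $j>2\gamma+R+\Delta+1$ therefore has $e_j\ge j-1-\operatorname{codim}V>0$. Such an index has positive gain or is degenerate. $\square$

#### 2.2.4 Lemma 4 (A short context cannot be expanded quickly)

The *history* $H=(y_1,\dots,y_i,r_1,\dots,r_{i-1})$ determines $u_1,\dots,u_i$. Write $D^{(i)}_r$ and $u_{i+1}(r)$ for the corpus and next key obtained when $r_i=r$.

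A *segment* consists of a value $r$, an interval of step numbers, and a starting context. It is executed on $D^{(i)}_r$. For an integer $0\le c\le i$, a step is *$c$-new* if it issues a true call $(j,u_j)$, with $c<j\le i$, that no earlier step of that segment issued.

*With probability at least $1-2n^{-n}$ over $H$, the following hold for all $c$, $R$ and $s\le n$.*

*(a) Suppose at most $n$ segments each have at most $R$ steps, and their starting contexts total at most $sw$ bits. Among the indices $j\le i$ whose true calls they issue, at most $s+2\Delta$ exceed $2s+R+3\Delta+1$.*

*(b) Suppose $n$ segments with distinct values $r$ start from a common context of at most $sw$ bits, apart from one fixed field containing $r$. Suppose each has at most $R$ steps that are $c$-new, and issues $(i+1,u_{i+1}(r))$ in its last step. Then $s+c+R\ge i-3\Delta$.*

*Proof.* We build a predictor that uses a hint, following Dziembowski et al. (2011) and Alwen and Serbinenko (2015). It knows the fixed data and $r_1,\dots,r_{i-1}$. In each round it announces some keys $u_j$ and then receives the corresponding values $y_j$. Set $c=0$ in case (a).

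**The hint.** The hint contains $A\le sw$ context bits: all starting contexts in case (a), and one copy in case (b). It also has a header recording:

- the case, $c$, the number of segments, and the position of the field in (b);
- for each segment, its value $r$, its first and last steps, its context length, and the position of the final call in (b);
- for each $j\le i$, the round in which $u_j$ is announced, if any, and the segment, step and list position at which the simulation below first meets $(j,u_j)$.

The header fits in $10n$ numbers of $b$ bits each.

**The simulation.** In rounds $j=1,\dots,c$, the predictor computes $u_j$ from (2), records it and announces it. In each later round it advances the unfinished segments one after another. On meeting a call marked by the header, it records that call's key as $u_j$.

A call matching a recorded pair $(j,u_j)$ is answered by $(r_j,y_j)$, using the segment's $r$ when $j=i$. Every other call is answered from $D^{(0)}$. If a step needs a value $y_j$ that has not arrived, its segment is suspended. Once all segments are suspended or finished, the predictor announces the newly recorded keys and receives their values.

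The first occurrence of every true call with index at most $i$ is marked, so the simulation is exact. A segment is suspended only at a $c$-new step, and it passes that step in the next round. The schedule therefore has at most $c+R$ nonempty rounds.

In case (b), the predictor finally reads $p_i(r)$ from each of the $n$ final calls. It interpolates and announces all of $y_1,\dots,y_i$. On an inconsistent hint, the predictor stops and counts as wrong.

**The probability of success.** Fix $r_1,\dots,r_{i-1}$ and any hint. These determine the schedule, its gain $\gamma$, and the final space $V$. Put $\Gamma=\gamma$ in case (a) and $\Gamma=\gamma+\dim V$ in case (b).

Reveal $u_j$ and then $y_j$, in list order. At each point, the $\ell$ coordinate polynomials of $p_i$ are conditionally independent and uniform on cosets of the current space. An announced key is determined by values revealed in earlier rounds. It is therefore correct with conditional probability at most $2^{-w\cdot\text{gain}}$. The final announcement in (b) is correct with conditional probability at most $2^{-w\dim V}$. So the hint succeeds with probability at most $2^{-w\Gamma}$.

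The probability that some hint with $w\Gamma>A+11nb$ succeeds is at most

$$\sum_{A=0}^{nw}2^{A+10nb}\,2^{-A-11nb}\le n^{-n}.$$

Exclude this event and the exceptional event of Lemma 3. Since $11nb/w=\Delta$, every successful hint has $\Gamma\le s+\Delta$. Part (a) now follows from Lemma 3(ii). For part (b), Lemma 3(i) and $\gamma/d\le\Delta$ give

$$i=\gamma+\dim V+\#\text{paid}\le(s+\Delta)+(\Delta+c+R+\Delta).\qquad\square$$

#### 2.2.5 Lemma 5 (Inference budget lower bound for one hop)

Put

$$s_t=\max\{1,|\sigma_t|/w\},\qquad a_i=s_{t_i+1},\qquad X_i=\sum_{t=t_i+1}^{t_{i+1}}s_t.$$

Thus $a_i$ measures the context entering hop $i$, and $X_i$ measures the context read during it.

*Except with probability $n^{-4}$, the planted run is unordered or satisfies*

$$a_i+5\sqrt{X_i}\ \ge\ i-9\Delta.\tag{3}$$

*Proof.* We combine the checkpoints of Alwen, Blocki and Pietrzak (2017) with the parallel rewinding used for scrypt. A direct combination would pay for checkpoints in each of $n$ rewound runs. We avoid this by using checkpoints only to bound the number of new steps, and then rewinding without them.

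Fix a history satisfying Lemma 4. Call $r$ *cheap* if the run on $D^{(i)}_r$ has $t_i<t_{i+1}<\infty$ and violates (3). We show that fewer than $n$ values are cheap.

**Checkpoints.** Let $r$ be cheap and put $L=\lceil\sqrt{X_i}\rceil\le n$. Partition the steps of the hop by residue modulo $L$. Some class has $\sum s_t\le X_i/L\le L$, and hence at most $L$ members. Start a segment at each member, ending just before the next member or at the end of the hop. These segments have at most $L$ steps each and cover all but at most $L-1$ steps of the hop.

By Lemma 4(a), their true calls with indices at most $i$ include at most $L+2\Delta$ indices above

$$c(L)=\min\{i,\lfloor3L+3\Delta+1\rfloor\}.$$

So the whole hop, viewed as one segment, has at most $2L-1+2\Delta$ steps that are $c(L)$-new.

**Rewinding.** Suppose $n$ values are cheap. Their runs agree through step $t_i$. Their next contexts differ only in the field containing $r$, so they have the same $a_i$. Let $L$ be the largest of their checkpoint parameters. Increasing $c$ creates no new steps, so Lemma 4(b) gives

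$$a_i+(3L+3\Delta+1)+(2L-1+2\Delta)\ge i-3\Delta.$$

For the value attaining $L$, this yields $a_i+5\sqrt{X_i}\ge i-8\Delta-5\ge i-9\Delta$, a contradiction.

An ordered planted run agrees with the run on $D^{(i)}$ through step $t_{i+1}$. It can therefore violate (3) only if $r_i$ is cheap. Since $r_i$ is independent of $H$, this has probability at most $2n^{-n}+n/(2^b-1)\le n^{-4}$. $\square$

#### 2.2.6 Lemma 6 (Inference budget lower bound for sparse reads)

*Let $\kappa\ge12\log n$ be an integer, $U=\{0,1\}^\kappa$, $\beta=4\kappa$ and $Z=\{0,1\}^\beta$. There is a spread task with the following property. For every sparse service with at most $2^\kappa$ bits of memory and every $i<n$, the probability that the planted run is ordered and reads fewer than $(i-3)\beta$ bits in hop $i$ is at most $n^{-4}$.*

*Proof.* We adapt the counting argument of Miltersen (1993). Choose each $G_i$ uniformly at random. For a fixed prefix and key, the probability that more than $2\cdot2^{3\kappa}$ last passages map to that key is at most $\exp(-2^{3\kappa}/3)$, by Chernoff's bound. There are at most $n2^{n\beta+\kappa}$ such choices, so the task is spread with probability $1-o(1)$.

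The claim is vacuous for $i\le3$. For $i\ge4$, write $Y=(z_1,\dots,z_{i-1})$, $z=z_i$ and $m=2^{i\beta}$. A *scheme* consists of:

- a string $F(Y)$ of $2^{2\kappa}$ bits for each $Y$;
- for each $z$, a decision tree of depth $(i-2)\beta$ on such strings, with a list of $n^6$ keys at each leaf.

The scheme *covers* $(Y,z)$ if the leaf that tree $z$ reaches on $F(Y)$ lists $G_i(Y,z)$. The logarithm of the number of schemes is at most

$$2^{(i-1)\beta}\big(2^{2\kappa}+2\kappa+n^6\kappa\big)\le2m\,2^{-2\kappa}\le 2m/n^{24}.$$

A fixed scheme covers the $m$ pairs independently, each with probability at most $n^62^{-\kappa}\le n^{-6}$. It covers more than $m/n^4$ of them with probability at most $(e/n^2)^{m/n^4}$. By a union bound over schemes and $i$, there is a spread task for which no scheme covers more than an $n^{-4}$ fraction of pairs.

A service defines a scheme as follows. Let $F(Y)$ contain $t_i$, $u_i$, the address where $z_i$ is placed, the memory after step $t_i$ with that passage blanked, and the corpus $D^{(i-1)}$. Take these from the run on $D^{(i-1)}$, and choose them arbitrarily if that run never issues $(i,u_i)$. They occupy at most $3\kappa+2^\kappa+n2^\kappa\beta\le2^{2\kappa}$ bits.

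Tree $z$ reads the first three items, using at most $\beta$ queries. It then simulates the service on $D^{(i)}$ from step $t_i+1$. Each bit the service reads is a bit it wrote itself during the simulation, a bit of $z$, or a known position of $F(Y)$. So each read costs at most one query. The tree stops when the service halts or is about to exceed $(i-3)\beta$ reads. Its leaf lists $u+x_{i+1}$ for every simulated call $(i+1,u)$. Whenever the event in the lemma occurs, this scheme covers $(Y,z)$. $\square$

### 2.3 The Sharp BAR Theorem (Trade-off Impossibility)

Define

$$\Lambda_0(n)=\max\Big\{(\tau+\rho)n,\ \frac{\mu n+\beta n}{B_{\max}}\Big\},\qquad
\boxed{\ \Lambda(n)=\max\Big\{(\tau+\rho)n,\ \frac{\mu n+\beta n^2/2}{B_{\max}}\Big\}\ }$$

The first quantity is (1) with $c_1=1$ and $k=n$. Assume $\Lambda(n)\le\beta n^3/B_{\max}$. Some such condition is needed to exclude hardware on which downloading the corpus is cheaper than taking $n$ steps.

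Consider either the polynomial task with dense services, or the task of Lemma 6 with sparse services of memory at most $2^\kappa$. With the smallest allowed $b$ or $\kappa$, passages and keys have $O(\log n)$ bits and the corpus has polynomial size.

**Theorem.** *Fix $0<\varepsilon\le1/4$ and $\varepsilon_h,\varepsilon_r\ge0$ with $\varepsilon_h+\varepsilon_r<1$. Consider the requirements*

*(a) $\mathcal L_{\rm auth}\le\varepsilon_h$, (b) $\mathcal L_{\rm reason}\le\varepsilon_r$, (c) $\mathcal L_{\rm lat}\le T$.*

*For all sufficiently large $n$, the following hold.*

1. ***Impossibility.** For every service with $1\le P\le N/n^9$, on all but a $6/n$ fraction of corpora, no weights satisfy (a), (b) and (c) with $T<(1-\varepsilon)\Lambda(n)$.*
2. ***Tightness.** If $T\ge(1+3/n)\Lambda(n)$, all three can be met with zero losses, for every chain task and corpus.*
3. ***Any two.** If $T\ge2\Lambda_0(n)$, any two of the three can be met.*
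4. ***Short windows.** On the polynomial task, take a service and corpus as in part 1. If (a) and (b) hold and contexts never exceed $(1-3\varepsilon)n\beta$ bits, then some run takes at least $\varepsilon^3n^2/100$ steps.*

*Proof.* **Reduction to one run.** Let $\mathcal E$ be the property that the truncated run cites $z_n$ last but is unordered or violates a per-hop bound. The per-hop bound is (3) in the dense case and that of Lemma 6 in the sparse case. By Lemmas 2, 5 and 6, the planted probability of $\mathcal E$ is at most $2n^{-3}\le n^{-2}$. Fix a corpus satisfying the conclusion of Lemma 1.

Suppose (a)–(c) hold with $T<(1-\varepsilon)\Lambda(n)$. Every run then has $M<\beta n^3$, so truncation changes nothing. The response is the true chain with probability at least $1-\varepsilon_h-\varepsilon_r>1/n$. Hence some run is ordered and satisfies every per-hop bound.

**Step and retrieval cost.** The steps $t_1,\dots,t_n$ are distinct and each makes a call. This run therefore has latency at least $(\tau+\rho)n$.

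**Bandwidth cost.** In the dense case, $X_i\ge i-10\Delta$. This is immediate if $X_i\ge n$. Otherwise (3) gives $X_i\ge a_i\ge i-9\Delta-5\sqrt n\ge i-10\Delta$.

Since $\mu\ge w$, hop $i$ has traffic at least $\mu+w(X_i-1)$. Adding the hops and step $t_1$, and using $w\ge(1-1/d)\beta$, gives

$$M\ge\mu n+\frac{wn^2}{2}\Big(1-\frac{20}{d}-\frac3n\Big)\ge\mu n+(1-\varepsilon)\frac{\beta n^2}{2}.$$

In the sparse case,

$$M\ge\mu n+\beta\sum_{i=1}^{n-1}(i-3)\ge\mu n+\Big(1-\frac7n\Big)\frac{\beta n^2}{2}.$$

In both cases $\mathcal L_{\rm lat}\ge(1-\varepsilon)\Lambda(n)>T$. This contradiction proves part 1.

**Matching services.** For part 2, follow (2), keeping and rereading every passage. This takes $n+1$ steps and $n$ calls, with $M=(n+1)\mu+\beta n(n+3)/2$. The same service meets (a) and (b) in part 3.

To meet (a) and (c), retrieve and cite $D(j,0)$ for each $j$, holding one passage at a time. This takes $n+1$ steps with $M\le(n+1)\mu+2\beta n$. To meet (b) and (c), cite one fixed passage at every hop, with keys given by (2). This needs no calls or context.

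**Window cost.** For part 4, a run changed by truncation has more than $n^3$ steps, since $n^3$ passages would overflow the window. If no run is changed, we again obtain an ordered run satisfying (3).

At least $\varepsilon n$ hops have $i\ge(1-2\varepsilon)n$. Each of them has $a_i\le i-\varepsilon n+\Delta$, so

$$5\sqrt{X_i}\ge\varepsilon n-10\Delta\ge\tfrac35\varepsilon n.$$

Thus $X_i\ge\varepsilon^2n^2/100$. Every step has $s_t\le n$, so each such hop takes at least $\varepsilon^2n/100$ steps. $\square$

### 2.4 Discussion

The threshold $n^\star$ of Zhou et al. grows linearly with $T$. Here the three requirements conflict once

$$n>\sqrt{\frac{2TB_{\max}}{(1-\varepsilon)\beta}}.$$

For every budget with $2\Lambda_0(n)\le T<(1-\varepsilon)\Lambda(n)$, each of their three designs exists and no design combines them:

1. **Budget–Authenticity (BA) Systems** cite real passages with linear traffic, but cannot follow the chain.
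2. **Authenticity–Reasoning (AR) Systems** pay the quadratic term. This holds even if only the last passage is requested, since the lower bound examines no other output.
3. **Budget–Reasoning (BR) Systems** produce valid chains from invented passages.

The quadratic cost comes from alternating the two activities. Given all true keys, retrieval has linear traffic. Given all true passages, one read of $n\beta$ bits determines every key.

### 2.5 Limitations

**Constant factors.** The tasks are synthetic and the bounds are asymptotic. The polynomial task has corpus size $n^{O(\varepsilon^{-3})}$ and uses $O(n)$ field operations per hop, so it is not a substitute for a practical password hash.

**Model scope.** Part 1 charges for context reads, which (1) does not count. Part 4 gives latency $\Omega(\tau n^2)$ without that charge, at the price of a window limit. Both concern a single request.

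**Explicitness.** The rule in Lemma 6 comes from counting and is not claimed to be efficiently computable. We do not claim a quadratic bound for sparse services on the polynomial task, where fast evaluation data structures are available (Kedlaya and Umans, 2011).

### 2.6 Future Work

Two questions remain: whether an efficiently computable rule forces quadratic traffic for sparse services, and whether the constant $1/2$ persists when concurrent requests share one compressed context.

## References

- Akshima, D. Cash, A. Drucker, H. Wee. Time-space tradeoffs and short collisions in Merkle–Damgård hash functions. CRYPTO, 2020.
- J. Alwen, J. Blocki. Efficiently computing data-independent memory-hard functions. CRYPTO, 2016.
- J. Alwen, J. Blocki, K. Pietrzak. Depth-robust graphs and their cumulative memory complexity. EUROCRYPT, 2017.
- J. Alwen, J. Blocki, K. Pietrzak. Sustained space complexity. EUROCRYPT, 2018.
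- J. Alwen, B. Chen, K. Pietrzak, L. Reyzin, S. Tessaro. Scrypt is maximally memory-hard. EUROCRYPT, 2017.
- J. Alwen, V. Serbinenko. High parallel complexity graphs and memory-hard functions. STOC, 2015.
- A. Amiri, X. Huang, M. Rofin, M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. arXiv:2502.02393, 2025.
- J. Blocki, B. Holman. Data-dependent memory-hard functions: Sustained space and cumulative complexity trade-offs in the parallel random oracle model. arXiv:2508.06795, 2025.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- S. Dziembowski, T. Kazana, D. Wichs. One-time computable self-erasing functions. TCC, 2011.
- V. Guruswami, S. Kopparty. Explicit subspace designs. Combinatorica, 2016.
- T. Haris, K. Onak. Compression barriers for autoregressive transformers. arXiv preprint, 2025.
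- S. Houliston, A. Odonnat, C. Arnal, V. Cabannes. Provable benefits of in-tool learning for large language models. arXiv preprint, 2025.
- K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. SIAM Journal on Computing, 2011.
- P. B. Miltersen. The bit probe complexity measure revisited. STACS, 1993.
- K. Pietrzak. Proofs of catalytic space. ITCS, 2019.
- K. Tomlinson, T. Schnabel, A. Swaminathan, J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.
- J. Zhou, R. Ghosh, V. Bhargava, D. Dutta, A. Singhal. BAR Conjecture: the feasibility of inference budget-constrained LLM services with authenticity and reasoning. arXiv preprint, July 2025.
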